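# Stability of minimax state estimation for linear non-causal differential-algebraic equations under time-variant errors in the coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether minimax observability of a linear descriptor equation survives small time-varying errors in its coefficients. The leading matrix is exact, and the other errors are real and unstructured. For continuous coefficients and uniformly small errors, the guaranteed information is exactly that collected after the last instant at which the algebraic block has a kernel. For smooth coefficients whose algebraic block has constant rank, a pointwise test decides whether Lipschitz-small errors are harmless or can spoil any direction. For constant coefficients that fail this test, no norm on polynomial errors restores stability. If such coefficients are known within $\delta$ in $C^k$, the threshold for the Tikhonov parameter is $\delta^{2+2k/\nu_*}$, where $\nu_*$ is read off the Kronecker form and depends on the parity of the index.

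## 1. Introduction

Differential-algebraic equations (DAEs) serve as models of circuits, constrained mechanisms and plants with unknown inputs. Their coefficients come from measurement or linearization, so they carry errors that usually vary with time. The earlier work relevant here falls into two groups.

**1.1 Estimation with exact coefficients.** Consider
$$
(Fx)_t=C(t)x+f,\quad Fx(t_0)=0,\qquad y=H(t)x+\eta,\quad t\in[t_0,T], \tag{1}
$$
with rectangular $F$ and continuous $C,H$. Zhuk (2010a,b) reduced the minimax estimation of $\langle\ell,Fx(T)\rangle$ to a control problem for the adjoint DAE. He introduced the minimax observable subspace $\mathcal L(T)$ of directions with finite error, and approximated the estimate by Tikhonov regularization with a parameter $\varepsilon$. Zhuk and Petreczky (2017) constructed exact observers for constant coefficients.

This framework needs no index or rank assumption, in contrast with the reduction methods of Kunkel and Mehrmann (1997). It therefore remains meaningful after an arbitrary continuous perturbation of $C$ and $H$.

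**1.2 Perturbed coefficients.** Trentelman (1987) proved continuity of the optimal cost for monotone families of time-invariant linear-quadratic problems. De Does and Schumacher (1994) studied time-invariant singular perturbations in the graph topology. Byers and Nichols (1993) treated the stability radius of a descriptor system. Sufficient conditions for robust impulse observability and robust filtering appear in Lin et al. (1997) and Xu and Lam (2006). For an operator known within $\delta$, the classical choice of the regularization parameter is $\varepsilon/\delta^2\to\infty$ (Tikhonov and Arsenin, 1977). This rule makes no use of smoothness of the error.

We ask: *in which norm must the error in $C$ and $H$ be small for the minimax estimation problem to change little?* To our knowledge this question has not been considered. Index theory suggests that each additional unit of index should cost one more derivative of the error. This turns out to be false. For a constant pencil $\binom{sF-C}{-H}$ of full column rank we obtain the following picture, in the terms of Definition 1.

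| Impulsive modes | Error small in $C^0$ | Error small in Lipschitz norm | Polynomial error, small in any given norm | Small constant error |
|---|---|---|---|---|
| 0 | stable | stable | stable if the norm dominates $C^0$ | stable |
| 1 | collapse | stable | stable if the norm dominates $C^1$ | stable |
| 2 or more | collapse | collapse | collapse | stable |

The main contributions are three theorems.

- Theorem 1 computes the information that survives uniformly small errors, for arbitrary continuous $C,H$.
- Theorem 2 settles the Lipschitz case for smooth $C,H$ whose algebraic block has constant rank. One bad instant, however early, is enough for collapse at time $T$.
- Theorem 3 finds, for constant $C,H$, the sharp replacement of the rule $\varepsilon/\delta^2\to\infty$ when the error is small in $C^k$.

Throughout, the estimate is recomputed from the perturbed model. We do not seek one estimate that serves all nearby models.

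Several tools are borrowed. The stability proofs use the transformation of Goh (1966) and the positivity argument of Friedrichs (1958). Fitting the coefficients to a prescribed oscillating solution is the method of the classical non-uniqueness examples (Hörmander, 1983, §13.6). The parity effect is akin to the gap between real and complex stability radii (Qiu et al., 1995).

*Notation:* a prime denotes the transpose and $D^+$ the pseudoinverse; $V[\xi]=\langle V\xi,\xi\rangle$; $e_1,\dots,e_r$ is the standard basis of $\mathbb R^r$; $\partial=d/dt$; $\|\cdot\|$ is the $\mathbb L_2$-norm of a function and $\|\cdot\|_j$ the norm of the Sobolev space $\mathbb H^j$; Lip stands for $W^{1,\infty}$; smooth means $C^\infty$; $\lesssim$ hides a constant factor.

## 2. Linear minimax estimation with inexact coefficients

In (1) let $x\in\mathbb R^n$, $f\in\mathbb R^m$, $y\in\mathbb R^p$. The input obeys $\int\langle Qf,f\rangle dt\le1$. The noise has zero mean and obeys $\mathrm E\int\langle R\eta,\eta\rangle dt\le1$. Here $Q,R>0$ are continuous. The minimax error $\hat\sigma(T,\ell)$ is the least worst-case mean-squared error of the estimates $\int\langle u,y\rangle dt$, $u\in\mathbb L_2$.

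After constant changes of variables, $F=\mathrm{diag}(I_r,0)$. We assume $r\ge1$ and identify $\ell$ with its first $r$ components. Put
$$
E=\binom F0,\qquad M=\binom CH=\begin{pmatrix}A&B\\S&D\end{pmatrix},\qquad A\in\mathbb R^{r\times r}.
$$
We call $D$ the algebraic block. An error is a continuous real matrix function $\Delta$ added to $M$.

For $\omega=(z,w)$ with $z\in\mathbb H^1(t_0,T,\mathbb R^r)$ and $w\in\mathbb L_2(t_0,T,\mathbb R^{m+p-r})$ define
$$
\mathcal R_\Delta\omega=(E'\omega)_t+(M+\Delta)'\omega,\qquad J(\omega)=\int_{t_0}^T\langle\mathrm{diag}(Q^{-1},R^{-1})\omega,\omega\rangle dt .
$$
The adjoint equation $\mathcal R_0\omega=0$ reads
$$
\dot z=-A'z-S'w,\qquad B'z+D'w=0. \tag{2}
$$
We use the duality theorem of Zhuk (2010a, Theorem 1). For any continuous coefficients, $\hat\sigma(T,\ell)$ is the minimum of $J$ over solutions of (2) with $z(T)=\ell$, and is infinite if there are none. The last $p$ components of the minimizer give $-u$.

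For $\varepsilon>0$ put $J_{\varepsilon,\Delta}=J+\varepsilon^{-1}\|\mathcal R_\Delta\omega\|^2$. Let $J_{0,\Delta}$ equal $J$ if $\mathcal R_\Delta\omega=0$, and $+\infty$ otherwise. The first $r$ rows of $\mathcal R_\Delta\omega$ control $\dot z$. Hence there is $N_0$ such that, for $\varepsilon\le1$ and $\sup|\Delta|\le1$,
$$
J_{\varepsilon,\Delta}(\omega)\le1\ \Longrightarrow\ \|z\|_1\le N_0,\quad |z(T)-z(t)|\le N_0\sqrt{T-t}. \tag{3}
$$
The domain of $J_{\varepsilon,\Delta}$ is a Hilbert space with norm $J_{\varepsilon,\Delta}^{1/2}$, and $\Gamma\omega=z(T)$ is bounded on it.

**Definition 1.** The *information matrix* is $V_{\varepsilon,\Delta}=\Gamma\Gamma^*$, that is,
$$
V_{\varepsilon,\Delta}[\xi]=\sup\{\langle z(T),\xi\rangle^2:J_{\varepsilon,\Delta}(\omega)\le1\}.
$$
Write $V_\Delta=V_{0,\Delta}$ and $V=V_{0,0}$. Given a norm $X$ on the errors, the problem is *stable in $X$* if $V_\Delta\to V$ as $\|\Delta\|_X\to0$. It *collapses in $X$* if $\liminf_{\|\Delta\|_X\to0}V_\Delta[\xi]=0$ for every $\xi$.

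By duality, $\mathcal L(T)=\operatorname{im}V$ and $\hat\sigma(T,V\xi)=V[\xi]$. The perturbed minimax error in a direction $\ell$ with $\langle\ell,\xi\rangle\ne0$ is at least $\langle\ell,\xi\rangle^2/V_\Delta[\xi]$. Collapse thus means that, for any $\xi\ne0$, small errors make the minimax error arbitrarily large in all directions near $\xi$.

For $\varepsilon>0$, the element $\Gamma^*\xi$ minimizes the Tikhonov function $\varepsilon J_{\varepsilon,\Delta}+|z(T)-\ell|^2$ of Zhuk (2010a) with $\ell=(V_{\varepsilon,\Delta}+\varepsilon I)\xi$.

**Proposition 1** [upper semicontinuity]. *Let $0\le\varepsilon_j\to0$, $\sup|\Delta_j|\le1$, and $\Delta_j\to0$ a.e. on $[s,T]$.*

*(a) If $J_{\varepsilon_j,\Delta_j}(\omega_j)\le1$, then along a subsequence $\omega_j\to\omega$ weakly and $z_j\to z$ uniformly. Moreover, $J(\omega)\le1$ and $\omega$ solves (2) on $[s,T]$.*

*(b) If $s=t_0$, then $\limsup V_{\varepsilon_j,\Delta_j}[\xi]\le V[\xi]$. If also $V_{\varepsilon_j,\Delta_j}\to V$, then $\Gamma_j^*\xi$ converges in $\mathbb L_2$ to the exact minimizer for $\ell=V\xi$.*

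**Proof.** The subsequence exists by (3). For $\varphi\in\mathbb L_2(s,T)$ we have $\Delta_j\varphi\to0$ in $\mathbb L_2$, so $\Delta_j'\omega_j\to0$ weakly on $[s,T]$. This gives (a) and the inequality in (b).

Next, $J(\Gamma_j^*\xi)\le V_{\varepsilon_j,\Delta_j}[\xi]\to V[\xi]$, and the terminal values tend to $V\xi$. Every weak limit point is therefore the unique minimizer. The norms $J^{1/2}$ converge as well, so the convergence is strong. ∎

To prove stability it is thus enough to approximate each solution of (2), together with $z(T)$, by solutions of the perturbed equation.

### 2.1 Continuous errors

Suppose that on some interval $M$ is smooth and $D$ has constant rank and a non-trivial kernel. Choose a smooth unit vector $v_0(t)\in\ker D(t)$ and put
$$
\Pi=I-DD^+,\quad b=Bv_0,\quad v_1=-D^+Sb,\quad c=\Pi Sb=Sb+Dv_1,\quad b_1=Ab+Bv_1-\dot b .
$$
For a scalar function $K$ and a vector function $\beta$ consider the error
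$$
B\mapsto B+\beta v_0',\qquad D\mapsto D-Kc\,v_0'. \tag{4}
$$
Let $(z,w)$ solve the perturbed equation (2), and set $\zeta=\langle b,z\rangle$. Since $v_1\perp v_0$, the algebraic equation gives $\langle Bv_1,z\rangle+\langle Dv_1,w\rangle=0$. Hence $\dot\zeta=-\langle b_1,z\rangle-\langle c,w\rangle$. Multiplying the algebraic equation by $v_0$ gives $\zeta+\langle\beta,z\rangle=K\langle c,w\rangle$. Therefore
$$
K\dot\zeta+\zeta=-\langle\beta+Kb_1,z\rangle . \tag{5}
$$

**Proposition 2** [erasing the past]. *Let the above assumptions hold on $[s_0,s]\subset[t_0,T]$, where $s_0<s$, and let $\lambda>0$. There is an error $\Delta$ such that every solution of $\mathcal R_\Delta\omega=0$ has $z(s)=0$. It vanishes outside $(s_0,s)\cap(s-\lambda,s)$, obeys $\sup|\Delta|\le\lambda$, and has Lipschitz constant at most $3|c(s)|+\lambda$.*

**Proof.** Take $s_1<s_2<\dots$ tending to $s$. On $[s_i,s_{i+1}]$ use (4) with
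$$
K=\frac{3(t-s_i)(s_{i+1}-t)}{s_{i+1}-s_i},\qquad \beta=\frac\lambda6Ke ,
$$
where $e$ runs cyclically through $0,e_1,\dots,e_r$ as $i$ grows. Put $\Delta=0$ elsewhere. Since $|\dot K|\le3$ and $K\le s-s_1$, the bounds on $\Delta$ hold if $s_1$ is close to $s$.

By (5), $\zeta/K\in\mathbb L_2(s_i,s_{i+1})$. As $\zeta\in\mathbb H^1$, this forces $\zeta(s_{i+1})=0$ and $|\zeta|\lesssim(s_{i+1}-t)^{1/2}$. The function $\phi=((t-s_i)/(s_{i+1}-t))^{1/3}$ satisfies $K\dot\phi=\phi$. Hence
$$
(\phi\zeta)_t=-\phi\,\langle b_1+\tfrac\lambda6e,z\rangle ,
$$
and $\phi\zeta$ tends to zero at both ends. So $\langle b_1+\frac\lambda6e,z\rangle$ has a zero in $(s_i,s_{i+1})$. Letting $i\to\infty$, we get $\langle b_1(s)+\frac\lambda6e,z(s)\rangle=0$ for all $r+1$ values of $e$. Thus $z(s)=0$. ∎

Let $V^s$ be defined like $V$, using only the solutions of (2) that vanish on $[t_0,s]$. It is the information matrix of the problem on $[s,T]$ with $Fx(s)$ completely unknown. It increases as $s$ decreases.

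**Theorem 1** [restart formula]. *Let $M$ be continuous. If $D(t)$ is injective for all $t$, the problem is stable in $C^0$. Otherwise let $\tau$ be the last instant with $\ker D(\tau)\ne\{0\}$. Then*
$$
\liminf_{\|\Delta\|_{C^0}\to0}V_\Delta[\xi]=\begin{cases}\lim_{s\downarrow\tau}V^s[\xi],&\tau<T,\\ 0,&\tau=T.\end{cases}
$$

**Proof.** Suppose $D$ is injective on $[s,T]$, and let $(z,w)$ solve (2). Mark perturbed matrices by a tilde, and solve on $[s,T]$ the linear Cauchy problem
$$
\dot{\tilde z}=-\tilde A'\tilde z-\tilde S'\tilde w,\quad \tilde z(s)=z(s),\qquad \tilde w=w-\tilde D(\tilde D'\tilde D)^{-1}(\tilde B'\tilde z+\tilde D'w).
$$
Then $\tilde B'\tilde z+\tilde D'\tilde w=0$. By Gronwall's inequality, $(\tilde z,\tilde w)\to(z,w)$ in $\mathbb H^1\times\mathbb L_2$ as $\Delta\to0$. With $s=t_0$ this proves the first claim. If $s>\tau$ and $(z,w)$ vanishes on $[t_0,s]$, extend $(\tilde z,\tilde w)$ by zero. This gives $\liminf V_\Delta[\xi]\ge V^s[\xi]$.

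For the opposite inequality let $\tau<s<s'<T$. Replace $M$ by $M(\tau)$ on $[\tau,s]$ and add there the error of Proposition 2. Continue the total error linearly to zero on $[s,s']$. Its norm is at most $\lambda+\max_{[\tau,s]}|M-M(\tau)|$, and all perturbed solutions have $z(s)=0$.

Now let $s'\downarrow s$. By Proposition 1(a), the limit points of perturbed solutions with $J\le1$ solve (2) on $[s,T]$ and have $z(s)=0$. Replacing them by zero on $[t_0,s]$ does not increase $J$. Hence $\limsup_{s'\downarrow s}V_\Delta[\xi]\le V^s[\xi]$. Finally let $s\downarrow\tau$ and $\lambda\to0$.

If $\tau=T$, a uniformly small error makes $M$ equal to $M(T)$ near $T$. Proposition 2 with $s=T$ then gives $V_\Delta=0$. ∎

### 2.2 Lipschitz errors

Define
$$
d(t)=\dim\ker\begin{pmatrix}D&0\\SB&D\end{pmatrix}=\dim\ker D+\dim\{v\in\ker D:SBv\in\operatorname{im}D\}.
$$
Thus $d=0$ iff $D$ is injective, and $d=1$ iff $\dim\ker D=1$ and $c\ne0$.

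**Theorem 2** [Lipschitz alternative]. *Let $M$ be smooth and let $D$ have constant rank on $[t_0,T]$.*

*(a) If $d(t)\le1$ for all $t$, the problem is stable in* Lip.

*(b) If $d(\tau)\ge2$ for some $\tau\in[t_0,T]$, the problem collapses in* Lip.

*(c) If $D$ is not injective, then $V_\Delta=0$ for some errors that are arbitrarily small in $W^{1,q}$, for any given $q<\infty$. The same holds in every Hölder norm with exponent below $1$.*

**Proof.** Part (c) is Proposition 2 with $s=T$ and $\lambda\to0$.

*(a)* By Theorem 1 we may assume $d\equiv1$. Let $\Delta_j\to0$ in Lip.

*Reduction to one constraint.* Put $P=I-v_0v_0'$. For large $j$ the kernel of $\tilde DP$ is spanned by $v_0$. The matrices
$$
L_j=(\tilde DP)^+=(P\tilde D'\tilde DP+v_0v_0')^{-1}P\tilde D',\qquad \Pi_j=I-\tilde DPL_j
$$
converge in Lip to $D^+$ and $\Pi$. The equation $P(\tilde B'z+\tilde D'w)=0$ holds iff $w=\Pi_j\theta-L_j'\tilde B'z$ for some $\theta\in\mathbb L_2$. The rest of (2) becomes
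$$
\dot z=-A_j'z-S_j'\theta,\qquad \langle b^j,z\rangle+\langle a^j,\theta\rangle=0, \tag{6}
$$
where
$$
A_j=\tilde A-\tilde BL_j\tilde S,\quad S_j=\Pi_j\tilde S,\quad b^j=\tilde B(I-L_j\tilde D)v_0,\quad a^j=\Pi_j\tilde Dv_0 .
$$
These converge in Lip to the unperturbed values $A_0,\Pi S,b,0$. Hence $c^j=S_jb^j\to c$. Neither $c$ nor $b$ vanishes.

The triples $(z,\theta,z(T))$ solving (6) form the orthogonal complement, in $\mathbb L_2\times\mathbb L_2\times\mathbb R^r$, of the triples $(f,-g,-x(T))$ with
$$
f=\dot x-A_jx-b^j\dot\phi,\qquad g=S_jx+a^j\dot\phi . \tag{7}
$$
Here $x$ and the scalar $\phi$ belong to $\mathbb H^1$ and vanish at $t_0$. For each $j$ take any triple (7) of norm at most $1$. We show that its inner product with a fixed unperturbed triple $(z,\theta,z(T))$ tends to zero. The distance from the latter to the solutions of (6) then tends to zero, which proves (a).

*A priori bound.* The function $\bar x=x-b^j\phi$ satisfies $\dot{\bar x}=A_j\bar x+(A_jb^j-\dot b^j)\phi+f$. Since $b(T)\ne0$ and $|x(T)|\le1$,
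$$
|\bar x(t)|\lesssim1+\int_{t_0}^t|\phi|\,ds,\qquad |\phi(T)|\lesssim1+\|\phi\| .
$$
Multiply $g=S_j\bar x+c^j\phi+a^j\dot\phi$ by $c^j\phi\,e^{-2\mu(t-t_0)}$ and integrate, treating the term $\langle a^j,c^j\rangle\phi\dot\phi$ by parts. For $\Phi=\|e^{-\mu(t-t_0)}\phi\|$ this gives
$$
\Phi^2\lesssim\Phi+\mu^{-1}\Phi^2+o(1)(1+\Phi^2).
$$
The hidden constant does not depend on $\mu>0$, and $o(1)$ refers to $j\to\infty$ with $\mu$ fixed. Taking $\mu$ large shows that $\phi$ is bounded in $\mathbb L_2$. So are $x$ and $a^j\dot\phi$, and $\phi(T)$ is bounded.

*Passage to the limit.* The functions $a^j\dot\phi=(a^j\phi)_t-\dot a^j\phi$ tend to zero as distributions, hence weakly in $\mathbb L_2$. The inner product in question equals
$$
-\int_{t_0}^T\langle z,(A_j-A_0)x+(b^j-b)\dot\phi\rangle+\langle\theta,(S_j-\Pi S)x+a^j\dot\phi\rangle\,dt .
$$
After integrating the term with $b^j-b$ by parts, we see that every term tends to zero.

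*(b)* If $c(T)=0$, apply Proposition 2 with $s=T$. Assume now $c(T)\ne0$.

If $\dim\ker D\ge2$, take a smooth unit vector $v_2\in\ker D$ orthogonal to $v_0$, and add $h\,cv_2'$ to $D$ with small $h>0$. Near $T$ the new block has constant rank and annihilates $v_0$, and its range contains $Sb$. The new $c$ is zero there, so Proposition 2 applies again.

There remains the case $\dim\ker D=1$, $c(\tau)=0$, $\tau<T$. First let $\tau>t_0$. Fix $\xi$, a small $h>0$, and $0<L<T-\tau$. Choose a smooth $\rho\ge0$, not identically zero, supported in $(T-L,T)$, with $\|\rho\|_{C^1}\le h$. Use (4) with
$$
K=-h(T-t),\quad\beta=-Kb_1+\rho\,\xi\quad\text{on }[\tau,T],\qquad K=0,\quad\beta=\beta(\tau)\quad\text{on }[t_0,\tau).
$$
Because $c(\tau)=0$, this error is Lipschitz, with norm $O(h)$. On $[t_0,\tau]$ the new system is smooth and has the same $D$, and its $c(\tau)$ is $O(h)$. By Proposition 2, a further error of norm $O(h)$ to the left of $\tau$ forces $z(\tau)=0$.

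On $(\tau,T)$ the function $\phi=(T-t)^{1/h}$ satisfies $K\dot\phi=\phi$. By (5),
$$
0=\phi\zeta\Big|_\tau^T=-\int_\tau^T\frac{\phi\rho}{K}\langle\xi,z\rangle\,dt .
$$
So $\langle\xi,z\rangle$ has a zero in $(T-L,T)$, and (3) gives $V_\Delta[\xi]\le N_0^2L|\xi|^2$. This proves collapse.

Finally let $\tau=t_0$. Collapse passes to Lip-limits of systems, so it suffices to create a zero of $c$ at a nearby point $s>t_0$. If $b(t_0)\ne0$, subtract $c(s)b(s)'/|b(s)|^2$ from $S$. If $b(t_0)=0$, subtract $b(s)v_0'$ from $B$. In either case the change tends to zero as $s\downarrow t_0$. ∎

**Remark.** Part (a) fails without the constant rank assumption. On $[0,1]$ take $K=3t(1-t)$ and
$$
\dot x_1=v+f_1,\qquad\dot x_2=\lambda Kv+f_2,\qquad y=x_1-Kv+\eta .
$$
For $\lambda=0$ we have $d\le1$ and $e_2\in\mathcal L(1)$. For $\lambda\ne0$ the adjoint equation gives $\dot z_2=0$ and $K\dot z_1+z_1=-\lambda Kz_2$. The argument of Proposition 2 yields $z(1)=0$.

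### 2.3 Smooth errors and the choice of the regularization parameter

From now on $M$ is constant and $k\ge1$ is an integer. We use the real Kronecker form of $sE-M$ (Gantmacher, 1959).

**Definition 2.** If $\operatorname{rank}(sE-M)<n$ for all $s$, put $\nu_*=\infty$. Otherwise let $\nu+1$ be the size of the largest nilpotent block, with $\nu=0$ if there is none, and put
$$
\nu_*=\begin{cases}\nu-1,&\text{if $\nu$ is odd and only one block has size }\nu+1,\\ \nu,&\text{otherwise.}\end{cases}
$$

The number $d$ is the dimension of the space of pairs $(x^0,x^1)$ with $Ex^0=0$, $Ex^1=Mx^0$ and $Mx^1\in\operatorname{im}E$. It is therefore additive over Kronecker blocks. A nilpotent block of size $j+1$ carries $j$ impulsive modes and contributes $\min(j,2)$. An underdetermined block contributes $2$, and the other blocks contribute nothing. Hence
$$
\nu_*=0\iff d\le1. \tag{8}
$$

**Proposition 3** [hidden solutions]. *Let $\nu_*>0$. Let $g$ be a smooth real function that is non-zero on disjoint open intervals $I_1,\dots,I_r\subset(t_0,T)$ and vanishes at their ends. There is a smooth real $\Delta^1$, polynomial if $g$ is, with the following property. For all small $\lambda>0$ the equation*
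$$
E\dot X=(M+\lambda\Delta^1)X
$$
*has real solutions $X_1,\dots,X_r$ such that $X_i=0$ outside $I_i$, $\|X_i\|=1$ and $\|X_i\|_{C^k}\lesssim\lambda^{-k/\nu_*}$.*

**Proof.** If $\nu_*=\infty$, there is a polynomial vector $x(s)\not\equiv0$ with $(sE-M)x(s)=0$. Take $\Delta^1=0$ and $X_i=x(\partial)\psi_i$, where $\psi_i$ is a suitably scaled test function on $I_i$.

Let $\mu=\nu_*<\infty$, $h=\lambda^{1/\mu}$ and $N=\mu+k+1$. On $I_i$ put
$$
\psi=g^N\exp\Big(\frac{\mathrm i}h\int\frac{dt}g\Big),
$$
and let $\psi=0$ elsewhere. Then $|\psi^{(j)}|\lesssim h^{-j}|g|^{N-j}$ for $j\le N$, so $\psi\in C^{\mu+k}$. Moreover, $(g\partial-N\dot g)\psi=\mathrm i\psi/h$. Iterating,
$$
\psi=(-\mathrm i)^\mu\lambda\sum_{j=0}^\mu q_j(t)\psi^{(j)}, \tag{9}
$$
where the $q_j$ are the real coefficients of $(g\partial-N\dot g)^\mu$.

A nilpotent block of size at least $\mu+1$ supplies independent vectors $x^0,\dots,x^\mu$ with $Ex^0=0$ and $Ex^{j+1}=Mx^j$. For a real function $\varphi$,
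$$
X=\sum_{j=0}^\mu x^j\varphi^{(\mu-j)}\quad\text{satisfies}\quad E\dot X-MX=-Mx^\mu\varphi . \tag{10}
$$
Each $\varphi^{(j)}$, $j\le\mu$, is a fixed linear function of $X$.

If $\mu$ is even, (9) has real coefficients. For $\varphi=\operatorname{Re}\psi$ it turns the right side of (10) into $\lambda\Delta^1X$. If $\mu$ is odd, Definition 2 provides two such blocks. Use $\operatorname{Re}\psi$ in one and $\operatorname{Im}\psi$ in the other, and let $X$ be the sum. The real and imaginary parts of (9) again give the form $\lambda\Delta^1X$. In both cases $\Delta^1$ depends neither on $\lambda$ nor on $i$.

Finally, $\|X\|_{C^k}\lesssim h^{-\mu-k}$. Also $h^\mu\psi^{(\mu)}=\mathrm i^\mu g^{-\mu}\psi+O(h)$, so $\|X\|\gtrsim h^{-\mu}$ by the Riemann–Lebesgue lemma. Put $X_i=X/\|X\|$. ∎

Suppose now $\nu_*<\infty$. Then $\mathcal P(s)=sE'+M'$ is strictly equivalent to a direct sum of blocks of three types:
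$$
sI+\mathcal J,\qquad s\mathcal N+I\ \ (\mathcal N\text{ nilpotent}),\qquad s(I\ \ 0)+(0\ \ I).
$$
We need two consequences.

First, *exponential-polynomial solutions are dense among the solutions of (2)* in $\mathbb H^1\times\mathbb L_2$. For the first type every solution is of this kind, and for the second only zero is a solution. For the third, the last component is an arbitrary $\mathbb L_2$-function and the others are, up to sign, its successive primitives. We approximate that component by polynomials.

Second, $\mathcal P$ has a real rational right inverse $G$ with
$$
G(s)=s^\nu G_0+s^{\nu-1}G_1+O(|s|^{\nu-2}),\qquad s\to\infty . \tag{11}
$$
Indeed, blocks of the first and third types have strictly proper right inverses, and $(s\mathcal N+I)^{-1}=\sum_j(-s\mathcal N)^j$. For $\nu\ge1$, the rank of $G_0$ is the number of nilpotent blocks of size $\nu+1$.

**Proposition 4** [approximate adjoint solutions]. *Let $0<\nu_*<\infty$, and let $\omega_0$ be an exponential-polynomial solution of (2). For all small $\alpha>0$, all $0<\delta\le\alpha$ and all $\|\Delta\|_{C^k}\le\delta$ there is a smooth $\omega$ with*
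$$
\|\omega-\omega_0\|\lesssim\alpha,\qquad\|\mathcal R_\Delta\omega\|\lesssim\delta\,(\delta/\alpha)^{k/\nu_*}.
$$
*The constants do not depend on $\alpha$, $\delta$ or $\Delta$.*

**Proof.** We work on $\mathbb R$. Extend $\Delta$ with $\|\Delta\|_{C^k}\lesssim\delta$, and cut $\omega_0$ off smoothly outside a neighbourhood of $[t_0,T]$. Multiplying the unknown by a real exponential shifts $s$ and preserves $\Delta$ and $G_0$. So we may assume that $G$ has no poles on the imaginary axis.

Define $\Lambda\ge1$ by $\delta\Lambda^{\nu_*}=\alpha$. Fix two smooth, real, even, compactly supported functions of frequency, the first equal to $1$ near zero and the second equal to $1$ on the support of the first. Let $\chi$ and $\tilde\chi$ be the corresponding Fourier multipliers, dilated by $\Lambda$. We claim that the equation
$$
\vartheta+G(\partial)\tilde\chi\,\Delta'(\omega_0+\vartheta)=0 \tag{12}
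$$
has a solution with $\|\vartheta\|_{k-1}\lesssim\alpha$.

*The claim implies the proposition.* Put $\omega=\omega_0+\chi\vartheta$. Applying $\mathcal P(\partial)\chi$ to (12) gives, on $[t_0,T]$,
$$
\mathcal R_\Delta\omega=(1-\chi)\Delta'\omega_0+[\Delta',\chi]\vartheta .
$$
The first term has norm $\lesssim\delta\Lambda^{-k}$. The second is the integral in $s$ of $(\Delta(t)-\Delta(t-s))'\vartheta(t-s)$ against the convolution kernel of $\chi$.

Expand $\Delta(t-s)$ in $s$ to order $k-1$, and $\vartheta(t-s)$ to order $k-2$ (this polynomial is zero if $k=1$). The product of the polynomial parts has no constant term. It integrates to zero, because the moments of positive order of the kernel vanish. The remainder has $\mathbb L_2$-norm in $t$ at most a constant times $\delta|s|^k(1+|s|)^k\|\vartheta\|_{k-1}$. So the second term is also $\lesssim\delta\Lambda^{-k}$, as required.

*The claim for $\nu_*=\nu$.* The operator $G(\partial)\tilde\chi\Delta'$ has norm $\lesssim\delta\Lambda^\nu=\alpha$ on $\mathbb H^{k-1}$, and a Neumann series solves (12).

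*The claim for $\nu_*=\nu-1$.* Now that operator is not small. We show that its large part is scalar and nearly skew-symmetric. Here $G_0=p_1p_2'$ has rank one and $\nu-1$ is even. Hence $Y=\delta\partial^{\nu-1}\tilde\chi$ is self-adjoint, with kernel $\mathcal Y(t)=\alpha\Lambda\varkappa(\Lambda t)$ for a fixed Schwartz function $\varkappa$. Below, $N_1$ is a constant that may increase from line to line.

For a real scalar function $a\in C^k$, and for $1\le l\le k$ and $j\ge1$, we have
$$
\|[Y,a]\gamma\|_l\lesssim\alpha\|a\|_{C^l}\|\gamma\|_{l-1}, \tag{13}
$$
$$
|\langle\partial Y^ja\gamma,\gamma\rangle_{k-1}|\le(N_1\alpha)^j\|a\|_{C^k}\|\gamma\|_{k-1}^2 . \tag{14}
$$
To prove (13), note that the integral kernel of $\partial[Y,a]$ is dominated by the convolution kernel $\|a\|_{C^1}(|t\dot{\mathcal Y}|+|\mathcal Y|)$. Young's inequality gives the case $l=1$. The identity $\partial[Y,a]=[Y,\dot a]+[Y,a]\partial$ gives the others.

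To prove (14), note that the sum of $\partial Y^ja$ and its $\mathbb L_2$-adjoint is $\partial[Y^j,a]+\dot aY^j$. By (13) its norm is at most $(N_1\alpha)^j\|a\|_{C^1}$. For $l\le k-1$, the commutator of $\partial^l$ with $\partial Y^ja$ is $Y^j\partial[\partial^l,a]$. It maps $\mathbb H^l$ to $\mathbb L_2$ with norm at most $(N_1\alpha)^j\|a\|_{C^k}$. Summing over $l$ gives (14).

Put $\Omega=\Delta'/\delta$. By (11),
$$
G(\partial)\tilde\chi\Delta'=p_1\,\partial Yp_2'\Omega+Z,\qquad Z=(YG_1+Y_1)\Omega,
$$
where the multiplier $Y_1$ maps each $\mathbb H^l$ to $\mathbb H^{l+1}$ with norm $\lesssim\alpha$. Thus $Z$ has norm $\lesssim\alpha$ on both $\mathbb H^{k-1}$ and $\mathbb H^k$. We look for $\vartheta$ in the form $\omega_0+\vartheta=(I+Z)^{-1}(\omega_0+p_1\gamma)$ with scalar $\gamma$. Then (12) becomes
$$
\gamma+Up_1\gamma=-U\omega_0,\qquad U=\partial Yp_2'\Omega(I+Z)^{-1}, \tag{15}
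$$
and $\|U\omega_0\|_{k-1}\lesssim\alpha$.

Up to sign, the $j$-th term of the Neumann series for $Up_1$ is $\partial Yp_2'\Omega Z^{j-1}p_1$. Expand $Z^{j-1}$ into $2^{j-1}$ products. Every product containing $Y_1$ gains one derivative. In the remaining product move all factors $Y$ to the left. This creates at most $j^2$ products containing a commutator, and each of them gains one derivative by (13). Therefore
$$
Yp_2'\Omega Z^{j-1}p_1=Y^ja_j+\mathcal K_j,\qquad a_j=p_2'\Omega(G_1\Omega)^{j-1}p_1 .
$$
Here $a_j$ is a real scalar function with $\|a_j\|_{C^k}\le N_1^j$, and $\mathcal K_j:\mathbb H^{k-1}\to\mathbb H^k$ has norm at most $(N_1\alpha)^j$.

Summing over $j$ and using (14), we get $|\langle Up_1\gamma,\gamma\rangle_{k-1}|\lesssim\alpha\|\gamma\|_{k-1}^2$ for small $\alpha$. For each $\Lambda$ the operator $Up_1$ is bounded on $\mathbb H^{k-1}$. The Lax–Milgram lemma therefore solves (15) with $\|\gamma\|_{k-1}\lesssim\alpha$. Since $\vartheta=(I+Z)^{-1}(p_1\gamma-Z\omega_0)$, the claim follows. ∎

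**Theorem 3** [sharp choice of the parameter]. *Let $M$ be constant and $k\ge1$ an integer. Let $\varepsilon=\varepsilon(\delta)\ge0$ tend to zero with $\delta$.*

*(a) Suppose that $\nu_*=0$, or that $\nu_*>0$ and $\varepsilon/\delta^{2+2k/\nu_*}\to\infty$. Then*
$$
\sup_{\|\Delta\|_{C^k}\le\delta}|V_{\varepsilon,\Delta}-V|\to0 .
$$

*(b) Suppose that $\nu_*>0$ and $\varepsilon/\delta^{2+2k/\nu_*}\to0$. Then*
$$
\inf_{\|\Delta\|_{C^k}\le\delta}|V_{\varepsilon,\Delta}|\to0 .
$$

*(c) If $\nu_*>0$, then for every norm on matrix polynomials there are polynomial errors $\Delta_j\to0$ with $V_{\Delta_j}\to0$.*

*(d) If $\nu_*<\infty$, then $V_\Delta\to V$ as $\Delta\to0$ through constant matrices.*

**Proof.** *(a)* The upper bound is Proposition 1(b). For $\nu_*=0$ the lower bound follows from (8), Theorem 2(a) and $V_{\varepsilon,\Delta}\ge V_\Delta$.

Otherwise fix a non-zero exponential-polynomial solution $\omega_0=(z_0,w_0)$. Take $\omega$ from Proposition 4, or $\omega=\omega_0$ if $\nu_*=\infty$. For fixed $\alpha$ we have $\varepsilon^{-1}\|\mathcal R_\Delta\omega\|^2\to0$, uniformly in $\Delta$. The first $r$ rows of the residual give $\|z-z_0\|_1\lesssim\alpha+o(1)$. Letting $\delta\to0$ and then $\alpha\to0$, we obtain
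$$
\liminf V_{\varepsilon,\Delta}[\xi]\ge\langle z_0(T),\xi\rangle^2/J(\omega_0).
$$
By density, the supremum of the right side is $V[\xi]$.

*(b)* Fix a small $L>0$ and apply Proposition 3 with intervals inside $(T-L,T)$. Put
$$
\kappa=\sum_{i=1}^r\binom{e_i}0X_i',\qquad\Delta=\lambda\Delta^1+\lambda^{1+k/\nu_*}\kappa .
$$
Then $\|\Delta\|_{C^k}\le N_L\lambda$, with $N_L$ independent of $\lambda$. Take $\lambda=\delta/N_L$. The $X_i$ live on disjoint intervals and vanish at $t_0$ and $T$, so integration by parts gives
$$
\int_{t_0}^T\langle\mathcal R_\Delta\omega,X_i\rangle dt=\lambda^{1+k/\nu_*}\int_{t_0}^T\langle z,e_i\rangle|X_i|^2dt . \tag{16}
$$
If $J_{\varepsilon,\Delta}(\omega)\le1$, the left side is at most $\sqrt\varepsilon$ in modulus. Since $|X_i|^2$ is a probability density on $I_i$, (3) yields
$$
|\langle z(T),e_i\rangle|\le N_0\sqrt L+\sqrt\varepsilon\,(N_L/\delta)^{1+k/\nu_*}.
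$$
Let $\delta\to0$ and then $L\to0$.

*(c)* In the same construction take $g$ polynomial. Fix $\lambda$ so that $\lambda\Delta^1$ is smaller than $L$ in both the given norm and $C^0$. Choose a polynomial $\tilde\kappa$ with $\sup|\tilde\kappa-\kappa|\le\sqrt L$. Put $\Delta=\lambda\Delta^1+\rho\tilde\kappa$, with $\rho>0$ so small that $\Delta$ is smaller than $2L$ in both norms.

As in (16), every solution of $\mathcal R_\Delta\omega=0$ satisfies $\int\langle\omega,\tilde\kappa X_i\rangle dt=0$, whatever the size of $\rho$. If $J(\omega)\le1$, this gives $|\int\langle z,e_i\rangle|X_i|^2dt|\lesssim\sqrt L$. By (3), $|V_\Delta|\lesssim L$.

*(d)* Let $\hat\omega$ be the Laplace transform of an exponential-polynomial solution $\omega_0$. It is rational, and $\mathcal P\hat\omega=E'\omega_0(0)$ is constant. Take a circle that encloses its poles and on which $\mathcal P$ has full row rank. Put
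$$
\omega(t)=\operatorname{Re}\frac1{2\pi\mathrm i}\oint e^{st}\big[\hat\omega-(\mathcal P+\Delta')^+\Delta'\hat\omega\big]ds .
$$
For small constant $\Delta$, the matrix $\mathcal P+\Delta'$ maps the bracket to the constant $\mathcal P\hat\omega$. Hence $\mathcal R_\Delta\omega=0$. Moreover, $\omega\to\omega_0$ uniformly on $[t_0,T]$ as $\Delta\to0$. Density and Proposition 1 complete the proof. ∎

**Remark.** A unique largest nilpotent block of size $3$ and one of size $4$ give the same threshold $\delta^{2+k}$. Two largest blocks of size $4$ give $\delta^{2+2k/3}$. The critical case $\varepsilon\asymp\delta^{2+2k/\nu_*}$ is not treated here.

### 2.4 Example: a mass driven by an unknown force

On $[0,1]$ consider the non-causal DAE
$$
\dot x_1=x_2+f_1,\qquad\dot x_2=v+f_2,\qquad\dot x_3=f_3
$$
with state $(x_1,x_2,x_3,v)$. The direction $e_3$ is minimax observable without any measurement. Its robustness, however, depends on the sensor.

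- An accelerometer, $y=v+\eta$, gives $d=0$. The problem is stable in $C^0$.
- A velocity sensor, $y=x_2+\eta$, gives $d=1$. The problem is stable in Lip and collapses in every Hölder norm with exponent below $1$.
- A position sensor, $y=x_1+\eta$, gives $d=\nu_*=2$. The problem collapses in every $C^k$, and the threshold for $\varepsilon$ is $\delta^{2+k}$.

In the last case the loss of $e_3$ can be made explicit. Put $g=t(1-t)$ and perturb two equations:
$$
\dot x_3=h^2x_1+f_3,\qquad y=x_1+h^2\big[g^2v-5g\dot g\,x_2+(9\dot g^2+6g)x_1\big]+\eta .
$$
The error is a polynomial of degree four and size $O(h^2)$. With $f=0$ and $\eta=0$, take
$$
x_1=g^3\cos\Big(\frac1h\ln\frac t{1-t}\Big),\qquad x_2=\dot x_1,\qquad v=\ddot x_1,\qquad x_3=h^2\int_0^tx_1\,ds .
$$
This solution starts at zero and has $y\equiv0$ and $x_1(1)=x_2(1)=0$. In terms of Euler's beta function,
$$
x_3(1)=h^2\,\mathrm B(4+\mathrm i/h,\,4-\mathrm i/h)>0 .
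$$
All multiples of this solution are admissible and give the same observations. Hence for every $h>0$ the minimax error is infinite in each direction $\ell$ with $\ell_3\ne0$.
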